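\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{\sc A Short Proof of the Monotone Density Theorem for Bivariate Mass
Functions with an Application to Preferential Attachment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an eventually decreasing bivariate mass function, Wang and Resnick relate
three properties: regular variation along the integers, embeddability in a
regularly varying function, and regular variation of the associated measure.
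We obtain these relations from one two-sided inequality. The proof treats
standard and non-standard scaling together and uses no theorem on multivariate
regular variation. The passage from mass function to measure always holds on
the open quadrant. On the closed quadrant without the origin it is false as
originally stated, and we give a counterexample and a necessary and sufficient
extra condition. A polynomial weight extends the argument to the joint degree
distribution of the directed preferential attachment model with positive
parameters.
\end{abstract}

\bigskip\noindent{\bf Keywords:} Monotone density theorem, multivariate regular
variation, mass function, embeddability, preferential attachment.

\section{Introduction}
Many heavy tailed quantities, such as the degrees of nodes in a network, are
counts. A power law for a count can describe either the probabilities of remote
sets or the probabilities of individual values, and one would like to know when
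the two descriptions agree.

In one dimension the answer is classical. A positive measurable function $g$ is
regularly varying with index $\rho$, written $g\in RV_\rho$, if
$g(st)/g(t)\to s^\rho$ as $t\to\infty$ for every $s>0$. Karamata's theorem leads
from a density to its integral, and the monotone density theorem leads back
\cite[Chapter 1]{BGT}. Sequences are covered as well, because the step function
built from a regularly varying sequence is regularly varying \cite{BS}.

For densities in several dimensions the theory is due to de Haan, Omey and
Resnick \cite{dHR79,dHO,dHR87,Omey}. For multiple sequences, Yakymiv \cite{Yak}
recovers individual terms from the generating function under a one-sided
oscillation condition. The work closest to ours is that of Wang and Resnick
\cite{WR}, whose main theorem concerns an eventually decreasing bivariate mass
function. If such a function is regularly varying, it is embeddable
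\cite[Theorem 3.1, Corollary 3.1]{WR}, and its regular variation is asserted to
be equivalent to that of its measure, for limit measures with a density
\cite[Theorem 3.2]{WR}. They first treat standard scaling, and reach
non-standard scaling by applying a theorem of Omey \cite{Omey} twice. They then
pass to an auxiliary random vector with a Lebesgue density and invoke the
multivariate monotone density theorem of de Haan and Omey \cite{dHO}.

We replace this chain, including the two imported theorems, by the inequality
\eqref{key}. It bounds the rescaled mass function at points near $x$ by its
values \emph{at $x$ itself}, at an earlier and a later integer time. Read at
one point, it gives embeddability, continuity and the scaling law. Averaged
over the lattice points of a rectangle, it gives the monotone density theorem.
Bounding a monotone function by its local averages is the classical idea of
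\cite[Theorem 1.7.2]{BGT}, and comparison with integer times is used in
\cite{WR}. The saving comes from keeping the same point $x$ on both sides. The
upper limit at $x$ is then compared directly with the lower limit at $x$, so
nothing about the limit measure, not even the existence of a density, has to be
known in advance.

One assertion of the original theorem cannot be retained. Regular variation of
a decreasing mass function does not control the mass near the axes, and
Remark~\ref{counter} gives a counterexample to \cite[Theorem 3.2(2)]{WR}. We
prove that implication on the open quadrant and determine exactly when it
extends to the axes. The other assertions are proved in full. Theorem numbers
and corrections refer to the January 2016 arXiv version of \cite{WR}.

The motivating example in \cite{WR} is the joint law of in- and out-degree
under directed preferential attachment. It is treated there in two cases, with
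a separate criterion for each. We show that monotonicity suffices for both once
a polynomial weight is inserted.

Section~\ref{prelim} fixes notation and recalls the network model.
Section~\ref{monot} contains the whole proof of the main theorem.
Section~\ref{weighted} introduces the weight, and Section~\ref{appl} applies
the result to the network.

\section{Preliminaries}\label{prelim}
\subsection{Multivariate Regular Variation}
Let $Q=(0,\infty)^2$. Products, quotients, inequalities and integer parts
$[\,\cdot\,]$ of vectors are taken coordinatewise. Throughout, $h\in RV_\rho$
and $b=(b_1,b_2)$, where $b_l\in RV_{c_l}$ with $c_l>0$, so that
$b_l(t)\to\infty$. We write $s^c=(s^{c_1},s^{c_2})$. By the univariate uniform
convergence theorem \cite[Theorem 1.2.1]{BGT}, the limit defining regular
variation is uniform for $s$ in compact subsets of $(0,\infty)$. Hence
\begin{equation}\label{uct}
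b([st])/b(t)\to s^c,\qquad h([st])/h(t)\to s^\rho,\qquad s>0.
\end{equation}

Measures $\nu_t$ converge \emph{vaguely on $Q$} to $\nu$ if $\nu$ is finite on
compact subsets of $Q$ and $\int\varphi\dd\nu_t\to\int\varphi\dd\nu$ for all
continuous $\varphi\ge0$ with compact support in $Q$. They converge \emph{in}
$\MM=\MM(\RR_+^2\setminus\{0\})$ if $\nu$ is finite on sets bounded away from
the origin and the same limit holds for all continuous
$\varphi:\RR_+^2\to[0,1]$ vanishing near the origin. Convergence in $\MM$
implies vague convergence on $Q$. The portmanteau theorem gives
$\nu_t(A)\to\nu(A)$ for Borel sets with $\nu(\partial A)=0$, provided $A$ is a
compact subset of $Q$ in the first case and is bounded away from the origin in
the second \cite{LRR}.

The law of a random vector $X\ge0$ is regularly varying with limit measure
$\nu$ if
\begin{equation}\label{mrv}
t\,\PP[X/b(t)\in\cdot\,]\to\nu\quad\text{in }\MM.
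\end{equation}

\subsection{Functions of Discrete Variables and Embeddability}
Let $u:\ZZ_+^2\to\RR_+$; its value at the origin plays no role. We call $u$
\emph{eventually decreasing} if, for some $N$, we have $u(k)\ge u(k')$ whenever
$(N,N)\le k\le k'$. With $\epsilon_z$ denoting the unit mass at $z$, put
\[
f_t(x)=\frac{u([b(t)x])}{h(t)},\qquad
\nu_t=\frac{1}{h(t)b_1(t)b_2(t)}\sum_{k\in\ZZ_+^2}u(k)\,\epsilon_{k/b(t)}.
\]
In the terminology of \cite{WR}, $u$ is \emph{regularly varying} if $f_n$ has a
finite positive limit at each point of $Q$ as $n\to\infty$ through the
integers. It is \emph{embeddable} if the same holds for $f_t$ as $t\to\infty$
through the reals.

Each cell $\{x\in Q:[b(t)x]=k\}$ has area $1/(b_1(t)b_2(t))$. Therefore, for
Borel $\varphi\ge0$,
\begin{equation}\label{cells}
\int\varphi\dd\nu_t=\int_Q\varphi\Bigl(\frac{[b(t)x]}{b(t)}\Bigr)f_t(x)\dd x,
\end{equation}
and here $[b(t)x]/b(t)\to x$ uniformly. If $u$ is the mass function of $X$ and
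$h(t)=1/(tb_1(t)b_2(t))$, then $\nu_t$ is the left side of \eqref{mrv}.

\subsection{The Preferential Attachment Model}\label{model}
This subsection is needed only in Section~\ref{appl}. The model of
\cite{BBCR,KR} has positive parameters $\alpha,\beta,\gamma,\delta_1,\delta_2$
with $\alpha+\beta+\gamma=1$. (In \cite{WR}, $\delta_1,\delta_2$ are called
$\lambda,\mu$.) Each step adds one directed edge. It runs from a new node to an
old one, between old nodes, or from an old node to a new one, with
probabilities $\alpha,\beta,\gamma$ respectively. An old target is drawn with
probability proportional to its in-degree plus $\delta_1$. Independently, an
old source is drawn with probability proportional to its out-degree plus
$\delta_2$.

The proportion of nodes with in-degree $i$ and out-degree $j$ converges to a
constant $p(i,j)$ \cite{BBCR}. To describe it, set
\begin{equation}\label{cs}
c_1=\frac{\alpha+\beta}{1+\delta_1(\alpha+\gamma)},\qquad
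c_2=\frac{\beta+\gamma}{1+\delta_2(\alpha+\gamma)}.
\end{equation}
Let $NB(r,\theta)$ be the negative binomial law, whose mass at $i\ge0$ and
generating function are
\begin{equation}\label{nb}
\frac{\Gamma(i+r)}{\Gamma(r)\,i!}\theta^r(1-\theta)^i
\qquad\text{and}\qquad
\Bigl(\frac{\theta}{1-(1-\theta)z}\Bigr)^r.
\end{equation}
Let $U$ be uniform on $(0,1)$. Independently, let $J$ equal $(1,0)$ with
probability $\gamma/(\alpha+\gamma)$ and $(0,1)$ otherwise. By
\cite[Theorem 1 and (4.1)--(4.4)]{SRTDWW}, $p$ is the mass function of a vector
$D$ whose coordinates, given $(J,U)$, are independent with
\begin{equation}\label{rep}
D_l-J_l\sim NB(\delta_l+J_l,\,U^{c_l}),\qquad l=1,2.
\end{equation}
See \cite{Britton} for a description of the same law through birth processes.

\section{Embeddability and Monotonicity}\label{monot}
We begin on the open quadrant, where the three forms of regular variation
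coincide.

\begin{theorem}[Standard and non-standard case]\label{main}
Let $u$ be eventually decreasing. The following are equivalent.
\begin{enumerate}
\item[(a)] For each $x\in Q$, $f_n(x)$ has a finite limit $\lambda(x)$ as
$n\to\infty$ through the integers.
\item[(b)] For each $x\in Q$, $f_t(x)$ has a finite limit $\lambda(x)$ as
$t\to\infty$ through the reals.
\item[(c)] The measures $\nu_t$ have a vague limit $\nu$ on $Q$.
\end{enumerate}
When they hold, $\nu(\mathrm{d}x)=\lambda(x)\dd x$ on $Q$. The function
$\lambda$ is continuous, satisfies $\lambda(q^cx)=q^\rho\lambda(x)$ for $q>0$,
and is either everywhere positive or identically zero.
\end{theorem}

\begin{remark}
The implication (a)$\Rightarrow$(b) and the scaling law are
\cite[Theorem 3.1 and Corollary 3.1]{WR}, with $c_l=1/\alpha_l$. The embedding
function $x\mapsto u([x])$ plainly inherits monotonicity from $u$. We do not
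need the $b_l$ to be increasing or continuous.
\end{remark}

\begin{proof}
Fix $x\in Q$ and $0<r<s$, and let $K$ be a compact subset of the open rectangle
$R=\{z:r^cx<z<s^cx\}$. By \eqref{uct}, for large $t$ we have
$b([rt])x\le b(t)z\le b([st])x$ for all $z\in K$. Take integer parts and apply
$u$. For large $t$ this gives
\begin{equation}\label{key}
\frac{h([st])}{h(t)}\,f_{[st]}(x)\;\le\;f_t(z)\;\le\;
\frac{h([rt])}{h(t)}\,f_{[rt]}(x),\qquad z\in K,
\end{equation}
where the two fractions tend to $s^\rho$ and $r^\rho$.

\smallskip
(a)$\Rightarrow$(b). Take $r<1<s$ and $K=\{x\}$. By \eqref{key}, all limit
points of $f_t(x)$ lie between $s^\rho\lambda(x)$ and $r^\rho\lambda(x)$.
Letting $r,s\to1$ proves (b). For arbitrary $r<s$, \eqref{key} now yields
\[
s^\rho\lambda(x)\le\lambda(z)\le r^\rho\lambda(x),\qquad z\in R.
\]
Letting $r\uparrow1$ and $s\downarrow1$ shows that $\lambda$ is continuous at
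$x$. Taking $z=q^cx$, $r\uparrow q$ and $s\downarrow q$ gives the scaling law.
Every $z\in Q$ lies in some $R$, so $\lambda(x)>0$ forces $\lambda>0$ on $Q$.

\smallskip
(b)$\Rightarrow$(c). Let $\varphi\ge0$ be continuous with compact support in
$Q$. For large $t$ the integrand in \eqref{cells} vanishes outside a fixed
compact rectangle $[a,a']\subset Q$, on which $f_t\le f_t(a)$. Since
$f_t(a)\to\lambda(a)$, bounded convergence gives
$\int\varphi\dd\nu_t\to\int_Q\varphi\lambda\dd x$.

\smallskip
(c)$\Rightarrow$(a). Choose a closed rectangle $K\subset R$ with area $|K|>0$
and $\nu(\partial K)=0$. This is possible because only countably many
horizontal and vertical lines carry mass. The number of points $z=k/b(t)$,
$k\in\ZZ_+^2$, in $K$ is asymptotic to $b_1(t)b_2(t)|K|$, and the sum of
$f_t(z)$ over them equals $b_1(t)b_2(t)\nu_t(K)$. So the average of $f_t$ over
these points tends to $\nu(K)/|K|$. Average \eqref{key} over them and let
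$t\to\infty$. As $[rt]$ and $[st]$ each run through all large integers,
\[
s^\rho\limsup_{n\to\infty}f_n(x)\;\le\;\frac{\nu(K)}{|K|}\;\le\;
r^\rho\liminf_{n\to\infty}f_n(x).
\]
The first inequality shows that the upper limit is finite. Comparing the outer
terms and letting $r,s\to1$ shows that it equals the lower limit.
\end{proof}

We next specialize to probability mass functions and take the axes into
account.

\begin{theorem}\label{pmf}
Let $X$ take values in $\ZZ_+^2$ and have an eventually decreasing mass
function $p$.
\begin{enumerate}
\item {\sc (From the measure to the mass function.)} If \eqref{mrv} holds, then
the restriction of $\nu$ to $Q$ has a continuous density $\lambda$, and
\begin{equation}\label{local}
\lim_{t\to\infty}t\,b_1(t)b_2(t)\,p([b(t)x])=\lambda(x),\qquad x\in Q.
\end{equation}
If $\nu(Q)>0$, then $\lambda>0$ on $Q$.
\item {\sc (From the mass function to the measure.)} Suppose \eqref{local}
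holds with $\lambda$ finite, and let $\nu(\mathrm{d}x)=\lambda(x)\dd x$, with no
mass on the axes. Then $t\,\PP[X/b(t)\in\cdot\,]\to\nu$ vaguely on $Q$. The
convergence holds in $\MM$ if and only if
\begin{equation}\label{marg}
t\,\PP[X_l>\varepsilon b_l(t)]\to\nu\{x:x_l>\varepsilon\}<\infty,
\qquad\varepsilon>0,\quad l=1,2.
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 contains \cite[Theorem 3.2(1)]{WR}, where a density is assumed to exist.
Since a density is determined only almost everywhere, the limit there must be
read as its continuous version.

\begin{proof}
Apply Theorem~\ref{main} with $u=p$ and $h(t)=1/(tb_1(t)b_2(t))$. This proves
everything except the criterion \eqref{marg}, whose necessity follows from the
portmanteau theorem.

For sufficiency we use Fatou's lemma twice, as in \cite{Pratt}. Applied to
\eqref{cells}, it gives $\liminf\int\psi\dd\nu_t\ge\int\psi\dd\nu$ for every
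Borel $\psi\ge0$ that is continuous Lebesgue almost everywhere. Let
$\varphi:\RR_+^2\to[0,1]$ be continuous and vanish on $[0,\varepsilon]^2$, and
put $g=1_{\{x_1>\varepsilon\}}+1_{\{x_2>\varepsilon\}}\ge\varphi$. By
\eqref{marg}, $\int g\dd\nu_t\to\int g\dd\nu<\infty$. The choices
$\psi=\varphi$ and $\psi=g-\varphi$ therefore give
$\int\varphi\dd\nu_t\to\int\varphi\dd\nu$.
\end{proof}

The proof of the main theorem is now complete. The next two remarks explain the
role of \eqref{marg}.

\begin{remark}\label{counter}
In \cite[Theorem 3.2(2)]{WR}, convergence in $\MM$ is asserted without
\eqref{marg}. To see that this fails, take $b_1(t)=b_2(t)=\sqrt t$ and
\[
p(i,j)=C\bigl\{(1+i+j)^{-4}+(1+i)^{-2}2^{-j}\bigr\},\qquad i,j\ge0,
\]
where $C$ normalizes the sum. This function is strictly decreasing in each
argument. It satisfies \eqref{local} with $\lambda(x)=C(x_1+x_2)^{-4}$, which is
integrable away from the origin. However,
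\[
t\,\PP[X_1>\sqrt t\,]\ge Ct\sum_{i>\sqrt t}(1+i)^{-2}\sim C\sqrt t\to\infty.
\]
\end{remark}

\begin{remark}
The assertion in \cite{WR} becomes true if its hypotheses are extended to the
axes. In the setting of part 2, let the $b_l$ be continuous and strictly
increasing, as in \cite{WR}. Suppose that $p(k)\ge p(k')$ whenever $k\le k'$ and
$k$ lies outside a fixed finite set, and that $f_t(1,0)$ and $f_t(0,1)$ remain
bounded as $t\to\infty$. Then \eqref{mrv} holds, by the domination argument of
\cite{dHR87}.

Indeed, put $\kappa=1+c_1+c_2$ and $H=h\circ b_1^{-1}\in RV_{-\kappa/c_1}$, so
that $p([y],0)\le CH(y)$ for large $y$. For $\varepsilon>0$ and large $t$,
\[
f_t(x)\le f_t(x_1,0)\le C\frac{H(b_1(t)x_1)}{H(b_1(t))}
\le C_\varepsilon\,x_1^{(1/2-\kappa)/c_1},\qquad x_1\ge\varepsilon,
\]
where the last step is Potter's bound \cite[Theorem 1.5.6]{BGT}. The same holds
in the second coordinate. Writing $\tau(x)=\max_l x_l^{1/c_l}$, we find that a
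multiple of $\tau^{1/2-\kappa}$ dominates $f_t$ on any set bounded away from the
origin. This function is integrable there, because $\{\tau\le y\}$ has area
$y^{\kappa-1}$. Dominated convergence in \eqref{cells} gives \eqref{mrv}.
\end{remark}

\section{Embeddability and Weighted Monotonicity}\label{weighted}
For mass functions not known to be monotone, \cite[Section 4]{WR} uses a second
criterion. When $b(t)=t^c$, the identity $f_t(s^cx)=f_{st}(x)h(st)/h(t)$ carries
convergence in real $t$ from a unit sphere to all of $Q$. To apply this, one
must still find the pointwise limit on the sphere. We instead keep
Theorem~\ref{main} and relax its hypothesis in the manner of the classical
quasi-monotone sequences \cite{Szasz}.

\begin{corollary}\label{cor}
Theorem~\ref{main} remains true if we assume only that $(k_1k_2)^{-m}u(k)$ is
eventually decreasing for some real $m$.
\end{corollary}

\begin{proof}
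Replace $u(k)$ by $(k_1k_2)^{-m}u(k)$ off the axes, and $h$ by
$(b_1b_2)^{-m}h$. On $Q$ this multiplies $\nu_t(\mathrm{d}x)$ by the continuous
positive function $(x_1x_2)^{-m}$, and it multiplies $f_t(x)$ by a factor
tending to $(x_1x_2)^{-m}$. Each of (a), (b) and (c) is therefore unaffected.
Apply Theorem~\ref{main} to the new pair and multiply the limits by
$(x_1x_2)^m$.
\end{proof}

\subsection{Application to Preferential Attachment}\label{appl}
Let $u=p$ be the mass function of Section~\ref{model}, and take $b(t)=t^c$ and
$h(t)=t^{-(1+c_1+c_2)}$. We check weighted monotonicity and then condition (c).

Put $m=\max(1,\delta_1,\delta_2)$ and $\theta_l=U^{c_l}$. By \eqref{nb},
\eqref{rep} and Bernoulli's inequality, for $i\ge1$,
\[
\frac{\PP[D_l=i+1\mid J,U]}{\PP[D_l=i\mid J,U]}
=(1-\theta_l)\frac{i+\delta_l}{i+1-J_l}
\le1+\frac{\delta_l}{i}\le\Bigl(\frac{i+1}{i}\Bigr)^m.
\]
Thus $i^{-m}\PP[D_l=i\mid J,U]$ decreases in $i$. Multiplying over the two
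coordinates and taking expectations, we see that $(ij)^{-m}p(i,j)$ is
decreasing for $i,j\ge1$.

For (c) we use the gamma limit of the negative binomial law, as in
\cite{SRTDWW}. Given $J$, let $G_1,G_2$ be independent gamma variables with unit
scale and shapes $\delta_l+J_l$. The generating function in \eqref{nb} gives,
for $v\ge0$,
\[
\EE[e^{-v\theta_lD_l}\mid J,U]\to(1+v)^{-(\delta_l+J_l)}
\quad\text{as }U\to0,\qquad
\EE[e^{\theta_lD_l/2}\mid J,U]\le2^{\delta_l+2}.
\]
The bound uses
$(1-\theta)e^{\theta/2}\le(1-\theta/2)^2e^{\theta/2}\le1-\theta/2$. In
particular, the conditional law of $U^cD$ given $U$ converges weakly to the law
of $G$ as $U\to0$.

Let $\varphi:\RR_+^2\to[0,1]$ be continuous and vanish on $[0,\varepsilon]^2$.
When $U=w/t$ we have $D/t^c=w^{-c}U^cD$, so
\[
t\,\EE\varphi(D/t^c)=\int_0^t\EE[\varphi(w^{-c}U^cD)\mid U=w/t]\dd w
\to\int_0^\infty\EE\varphi(w^{-c}G)\dd w<\infty.
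\]
Dominated convergence applies because, by Markov's inequality, the integrand is
at most $\sum_l2^{\delta_l+2}\exp(-\varepsilon w^{c_l}/2)$. This proves
\eqref{mrv}, and hence (c). Integrating the density of $w^{-c}G$ over $w$ shows
that the limit measure has density
\begin{equation}\label{limit}
\lambda=\frac{\gamma}{\alpha+\gamma}L_{\delta_1+1,\,\delta_2}
+\frac{\alpha}{\alpha+\gamma}L_{\delta_1,\,\delta_2+1},
\end{equation}
where
\[
L_{r,s}(x,y)=\frac{x^{r-1}y^{s-1}}{\Gamma(r)\Gamma(s)}
\int_0^\infty w^{c_1r+c_2s}\exp(-xw^{c_1}-yw^{c_2})\dd w.
\]
This density is positive and continuous on $Q$, so it coincides with the
continuous limit supplied by Corollary~\ref{cor}. We have proved the following.

\begin{proposition}
In the preferential attachment model with positive parameters, let $c_1,c_2$ be
given by \eqref{cs} and $\lambda$ by \eqref{limit}. Then
\[
\lim_{t\to\infty}t^{1+c_1+c_2}\,p([t^{c_1}x],[t^{c_2}y])=\lambda(x,y)>0,
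\qquad x,y>0.
\]
Thus $p$ is regularly varying and embeddable, whether or not $c_1=c_2$. The
associated measure satisfies \eqref{mrv} with $b(t)=t^c$ and limit density
$\lambda$.
\end{proposition}

The substitution $z=w^{-c_1}$ turns \eqref{limit} into the limit in
\cite[Proposition 4.1]{WR}. When $c_1=c_2$, evaluating the gamma integral gives
the limit in \cite[Proposition 3.1]{WR}.

\begin{remark}
The weight cannot be omitted. If $\delta_1>1$, then $\lambda(x,y)\to0$ as
$x\downarrow0$ for fixed $y>0$. So $\lambda$ is not decreasing, and $p$ is not
eventually decreasing. This includes the case $\alpha=\gamma$,
$\delta_1=\delta_2=2$, in which $c_1=c_2$. The monotonicity assertion of
\cite[Proposition 3.1]{WR} should therefore be replaced by the weighted one
above. The limit formulas of \cite{WR} are unaffected, since they are also
derived there directly from Stirling's formula.
\end{remark}

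\end{document}
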